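\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,bm,fullpage,natbib}
\usepackage[colorlinks,linkcolor=red,citecolor=blue]{hyperref}
\numberwithin{equation}{section}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{fact}{Fact}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\cO}{\mathcal{O}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\x}{\bm{x}}
\newcommand{\g}{\bm{g}}
\newcommand{\h}{\bm{h}}
\newcommand{\ub}{\bm{u}}
\newcommand{\db}{\bm{d}}
\newcommand{\Ub}{\bm{U}}
\newcommand{\Ci}{C_{N,d,\delta}}
\newcommand{\Cd}{C_{d,\delta}}
\newcommand{\norm}[1]{\left\|#1\right\|}
\newcommand{\dotprod}[1]{\left\langle #1\right\rangle}

\title{A Short Proof of the Query Complexities of a Rank-Based\\
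Zeroth-order Algorithm on Smooth Functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Rank-based zeroth-order (ZO) methods build a search direction from the order of
sampled function values. \citet{ye2025a} stated explicit high-probability rates
for the method that recombines the best and worst quarters of $N$ Gaussian
directions. That analysis passes through five events and twelve lemmas, and it
applies a tail bound in the wrong direction.

We derive the rates from two short lemmas. The algorithm, weights, step size and
range of the smoothing radius are unchanged, while the contraction factor and the
error term improve. The numerical exponent in the failure probability has to be
lowered, because the printed one is false, as we show by a counterexample. With
equal weights, the query complexity in dimension $d$ at confidence $1-\delta$ is
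$\cO\big(B(d+\log\frac B\delta)\big)$. Here
$B=\cO(\frac L\mu\log\frac1\varepsilon)$ for $L$-smooth, $\mu$-strongly convex
functions, and $B=\cO(\frac L\varepsilon)$ for smooth nonconvex functions.
\end{abstract}

\section{Introduction}

Several of the best known derivative-free methods, including CMA-ES
\citep{hansen2001} and natural evolution strategies \citep{wierstra2014}, are
\emph{rank-based}. They draw a population of points, sort it by objective value,
and combine the sampled directions with weights that depend only on rank.

Sorting makes the selected directions dependent, and this is the main obstacle to
their analysis. Evolution strategies have been studied through information
geometry \citep{ollivier2017}, drift \citep{akimoto2022}, one-step quality gain
\citep{akimoto2020} and coupling with quadratic models \citep{gissler2026}.
Explicit complexities are classical for value-based methods
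\citep{ghadimi2013,nesterov2017}. They are also known for other algorithms that
use rankings \citep{tang2024} or comparisons
\citep{cai2020,scheinberg2026,richtarik2026}.

Our subject is the result of \citet{ye2025a} for the method that weights the best
quarter of the samples positively and the worst quarter negatively. It gives
$\widetilde\cO(\frac{dL}{\mu}\log\frac{dL}{\mu\delta}\log\frac1\varepsilon)$
queries in the strongly convex case and
$\cO(\frac{dL}{\varepsilon}\log\frac{dL}{\delta\varepsilon})$ in the nonconvex
case. The proof compares two orderings of the samples, one by function value and
one by directional derivative, and then bounds the decrease of the objective in
seven further lemmas. A companion paper on stochastic objectives \citep{ye2025b}
also compares the two orderings. Both rely on the claim that, with high
probability, a quarter of $N$ standard Gaussian variables exceed $2$. That event
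is in fact exponentially unlikely. We know of no other proof of the result.

This paper makes three contributions.
\begin{itemize}
\item We give a short proof. The finite differences of $f$ are i.i.d., and the
oracle sorts them exactly. One binomial count therefore controls all the selected
samples, and no second ordering is needed (Lemma~\ref{lem:events}). Completing a
square then handles the step size (Lemma~\ref{lem:descent}).
\item We recover the rates of both main theorems of \citet{ye2025a}, for arbitrary
weights, and gain a factor of order $\sqrt{\log(N/\delta)}$. In the query
complexities, the logarithm due to the confidence level is now added to $d$
instead of multiplying it.
\item We correct the probability bound. Its term $2e^{-cN}$ is printed with
$c\approx0.404$, which no proof can achieve (Proposition~\ref{prop:false}). We
obtain $c=10^{-5}$ on the whole stated parameter range. For the radii actually
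assumed in the probability lemmas of \citet{ye2025a}, and $\delta\le1/2000$, we
obtain $c=1/36$. The value of $c$ affects only the constant in the query
complexities.
\end{itemize}

Reducing order statistics to a binomial count, and bounding the direction by a
spectral norm, are ideas we take from \citet{ye2025a}. Normalized finite
differences appear in \citet{ye2025b}. Splitting a Gaussian sample along the
gradient is standard in the theory of evolution strategies; see, for example,
\citet{akimoto2020}.

\section{Notation and Preliminaries}

We write $\norm{\cdot}$ for the Euclidean and spectral norms. The upper tail of the
standard Gaussian distribution is $\bar\Phi$; it is decreasing, and convex on
$[0,\infty)$. The objective $f:\RR^d\to\RR$ is differentiable, and $f^*=\inf f$.

\begin{assumption}[$L$-smoothness]\label{ass:L}
For all $\x,\h\in\RR^d$,
$\;|f(\x+\h)-f(\x)-\dotprod{\nabla f(\x),\h}|\le\frac L2\norm{\h}^2$.
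\end{assumption}

\begin{assumption}[$\mu$-strong convexity]\label{ass:mu}
For all $\x,\h\in\RR^d$,
$\;f(\x+\h)\ge f(\x)+\dotprod{\nabla f(\x),\h}+\frac\mu2\norm{\h}^2$.
\end{assumption}

Assumption~\ref{ass:L} is in force throughout, and Assumption~\ref{ass:mu} only
where stated. Minimizing both sides of the latter over $\h$ gives
\begin{equation}\label{eq:PL}
\norm{\nabla f(\x)}^2\ge2\mu\,\big(f(\x)-f^*\big).
\end{equation}
For a sample size $N$ divisible by $4$ and for $0<\delta<1$, put
\[
\Cd=d+2\log\tfrac1\delta,\qquad
\Ci=\Big(\sqrt{N/2}+\sqrt d+\sqrt{2\log\tfrac2\delta}\Big)^2,\qquad
M=\sqrt{2\log\tfrac{2N}{\delta}}.
\]

\section{Algorithm Description}

Let $\cK=\{1,\dots,\frac N4\}\cup\{\frac{3N}4+1,\dots,N\}$. Fix weights $w_{(k)}$,
$k\in\cK$. Those with $k\le N/4$ are positive and sum to $1$, and the others are
negative and sum to $-1$. Their spread is
\[
\omega=\max_{k\in\cK}|w_{(k)}|\Big/\min_{k\in\cK}|w_{(k)}|\ \ge1 .
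\]
Starting from $\x_0$, iteration $t=0,\dots,T-1$ does the following.
\begin{enumerate}
\item Draw independent $\ub_1,\dots,\ub_N\sim\mathcal N(0,\bm I_d)$.
\item Ask the rank oracle for an order with
$f(\x_t+\alpha_t\ub_{(1)})\le\dots\le f(\x_t+\alpha_t\ub_{(N)})$. This counts as
$N$ queries.
\item Set $\db_t=\sum_{k\in\cK}w_{(k)}\ub_{(k)}$ and $\x_{t+1}=\x_t+\eta_t\db_t$.
\end{enumerate}
The smoothing radius $\alpha_t$ is constant in \citet{ye2025a}; here it may also
depend on earlier iterations. We use the radius condition and the step size of
that paper:
\begin{gather}
0<\alpha_t\le\frac{\norm{\nabla f(\x_t)}}{L\Cd},\label{eq:alpha}\\
\eta_t=\min_{k\in\cK}\frac{\dotprod{\nabla f(\x_t),\ub_{(k)}}^2}{2L\Ci\,w_{(k)}}
\cdot\frac{\alpha_t}{f(\x_t)-f(\x_t+\alpha_t\ub_{(k)})}.\label{eq:eta}
\end{gather}
If a denominator vanishes, we set $\eta_t=0$. This step size cannot be computed
from ranks, so Section~\ref{sec:discuss} also treats a preset one.

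Theorem~1 of \citet{ye2025a} asserts that, for strongly convex $f$ and under
Eqs.~\eqref{eq:alpha}--\eqref{eq:eta},
\begin{equation}\label{eq:ye}
f(\x_{t+1})-f^*\le\Big(1-\frac{N}{16\,\omega M\Ci}\cdot\frac\mu L\Big)
\big(f(\x_t)-f^*\big)+\frac{\omega MNL\Cd^2\,\alpha_t^2}{2\Ci}
\end{equation}
on an event whose complement has probability at most
\begin{equation}\label{eq:yeprob}
\tfrac12(N+4)\delta+2e^{-cN},\qquad c=D(1/4\,\Vert\,0.0224)\approx0.404,
\end{equation}
where $D$ is the binary Kullback--Leibler divergence. (The weight ratio is printed
there without absolute values, which are clearly intended.)

\section{Convergence Analysis and Query Complexities}

We first bound the probability of three events, and then show that they force
descent. The main theorems follow by choosing two thresholds.

\subsection{Events}

Fix $t$ and condition on the earlier iterations. Let $\g=\nabla f(\x_t)\ne0$, and
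define
\[
\beta=\frac{\alpha_tL\Cd}{\norm{\g}},\qquad
y_i=\frac{f(\x_t+\alpha_t\ub_i)-f(\x_t)}{\alpha_t\norm{\g}},\qquad
z_i=\frac{\dotprod{\g,\ub_i}}{\norm{\g}}.
\]
Eq.~\eqref{eq:alpha} says that $0<\beta\le1$. The pairs $(y_i,z_i)$ are i.i.d.,
each $z_i$ is standard Gaussian, and the oracle's order satisfies
$y_{(1)}\le\dots\le y_{(N)}$. The subscript $(k)$ always refers to this order. By
smoothness,
\begin{equation}\label{eq:taylor}
|y_i-z_i|\le\frac{\beta\norm{\ub_i}^2}{2\Cd}.
\end{equation}
For thresholds $\gamma,\tau>0$, consider the events
\begin{align*}
\cE_1&=\big\{|y_{(k)}-z_{(k)}|\le\gamma\ \text{ for all }k\in\cK\big\},\\
\cE_2&=\big\{\norm{\db_t}^2\le2\Ci\textstyle\sum_{k\in\cK}w_{(k)}^2\big\},\\
\cE_3&=\big\{y_{(N/4)}\le-\tau\ \text{ and }\ y_{(3N/4+1)}\ge\tau\big\}.
\end{align*}

\begin{lemma}\label{lem:events}
Let $\delta\le1/2000$ and $\gamma=5\beta/6$. If
$p:=\bar\Phi(\tau+\beta/2)-\bar\Phi(4)>1/4$, then
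\[
\Pr(\cE_1\cap\cE_2\cap\cE_3)\ge1-\tfrac12(N+2)\delta-2e^{-2N(p-1/4)^2}.
\]
\end{lemma}

\begin{proof}
Markov's inequality, with $\EE e^{\norm{\ub_i}^2/3}=3^{d/2}\le e^{5d/9}$, gives
$\Pr(\norm{\ub_i}^2>\frac53\Cd)\le\delta^{10/9}\le\delta/2$. By
Eq.~\eqref{eq:taylor} and a union bound over all $N$ samples, $\cE_1$ fails with
probability at most $N\delta/2$.

Let $\Ub=[\ub_1,\dots,\ub_N]$ be the unsorted sample matrix. Whatever the ranking,
$\norm{\db_t}^2\le\norm{\Ub}^2\sum_kw_{(k)}^2$. By the Gaussian spectral norm bound
(Fact~\ref{fact:norm} in the appendix),
$\norm{\Ub}\le\sqrt N+\sqrt d+\sqrt{2\log(2/\delta)}\le\sqrt{2\Ci}$ with probability
at least $1-\delta$. So $\cE_2$ fails with probability at most $\delta$.

Write $\norm{\ub_i}^2=z_i^2+W$, where $W\ge0$ is independent of $z_i$ and has mean
$d-1$. Put $R=\beta(16+W)/(2\Cd)$. Then $\EE R\le\beta/2$, because $\Cd\ge d+15$.
By Eq.~\eqref{eq:taylor}, $\tau+R\le z_i\le4$ implies $y_i\ge\tau$. Jensen's
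inequality now gives
\[
\Pr(y_i\ge\tau)\ge\EE\,\bar\Phi(\tau+R)-\bar\Phi(4)\ge p .
\]
The same argument with $-z_i$ gives $\Pr(y_i\le-\tau)\ge p$. The event $\cE_3$ says
that each of these two outcomes occurs for at least $N/4$ indices $i$. By
Hoeffding's inequality (Fact~\ref{fact:hoeffding}), it fails with probability at
most $2e^{-2N(p-1/4)^2}$.
\end{proof}

\subsection{Descent Analysis}

The second lemma is deterministic. Its case $\gamma>\tau$ is needed only for the
largest radii allowed by Eq.~\eqref{eq:alpha}.

\begin{lemma}\label{lem:descent}
On $\cE_1\cap\cE_2\cap\cE_3$, the step size in Eq.~\eqref{eq:eta} gives
\[
f(\x_{t+1})-f(\x_t)\le\frac{N\norm{\g}^2}{8L\Ci}\,H,\qquad
H=\begin{cases}
-(\tau^2-\gamma^2)(1-\gamma/\tau)^2/\omega,&\gamma\le\tau,\\
(\gamma^2-\tau^2)(1+\gamma/\tau)^2,&\gamma>\tau.
\end{cases}
\]
\end{lemma}

\begin{proof}
For $k\in\cK$, let $(a_k,b_k)=-\operatorname{sign}(w_{(k)})\,(z_{(k)},y_{(k)})$. Then
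$b_k\ge\tau$ by $\cE_3$, and $|a_k-b_k|\le\gamma$ by $\cE_1$. Let
$v_k=2L\Ci\,\eta_t|w_{(k)}|/\norm{\g}$. Eq.~\eqref{eq:eta} reads
$v_k=|w_{(k)}|\min_{j\in\cK}a_j^2/(|w_{(j)}|b_j)$, so
\[
0\le\frac1\omega\min_{j\in\cK}\frac{a_j^2}{b_j}\le v_k\le\frac{a_k^2}{b_k}.
\]
We use smoothness and $\cE_2$, and then the identity $a^2/b-2a=(a-b)^2/b-b$:
\begin{align*}
f(\x_{t+1})-f(\x_t)
&\le\eta_t\dotprod{\g,\db_t}+\frac{L\eta_t^2}{2}\norm{\db_t}^2\\
&\le\frac{\norm{\g}^2}{4L\Ci}\sum_{k\in\cK}v_k(v_k-2a_k)
\le\frac{\norm{\g}^2}{4L\Ci}\sum_{k\in\cK}v_k\Big(\frac{\gamma^2}{b_k}-b_k\Big).
\end{align*}
It remains to see that each of the $N/2$ terms of the last sum is at most $H$.

If $\gamma\le\tau$, then $a_j^2/b_j\ge b_j(1-\gamma/b_j)^2\ge\tau(1-\gamma/\tau)^2$
for every $j$. Hence $v_k\ge\tau(1-\gamma/\tau)^2/\omega$, while
$\gamma^2/b_k-b_k\le(\gamma^2-\tau^2)/\tau\le0$. The product is at most $H$.

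If $\gamma>\tau$, the terms with $b_k\ge\gamma$ are at most $0\le H$. Since
$v_k\le b_k(1+\gamma/b_k)^2$, every other term is at most
$(\gamma^2-b_k^2)(1+\gamma/b_k)^2\le H$.
\end{proof}

\subsection{Main Theorems and Query Complexities}

The results are stated in terms of
\[
q=\tfrac12(N+2)\delta+2e^{-N/10^5},\qquad
\rho=\frac{N}{48\,\omega\Ci}\cdot\frac\mu L,\qquad
\Delta_t=\frac{25NL\Cd^2\,\alpha_t^2}{8\Ci}.
\]

\begin{theorem}\label{thm:main}
Let $f$ be $L$-smooth, let $0<\delta<1$, and let $\alpha_t$ and $\eta_t$ satisfy
Eqs.~\eqref{eq:alpha}--\eqref{eq:eta}. Given the earlier iterations, with
probability at least $1-q$,
\begin{equation}\label{eq:step}
f(\x_{t+1})\le f(\x_t)-\frac{N\norm{\nabla f(\x_t)}^2}{96\,\omega L\Ci}+\Delta_t .
\end{equation}
If $f$ is also $\mu$-strongly convex, then on the same event
\begin{equation}\label{eq:contract}
f(\x_{t+1})-f^*\le(1-\rho)\big(f(\x_t)-f^*\big)+\Delta_t .
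\end{equation}
The term $\Delta_t$ can be omitted when
$\alpha_t\le\norm{\nabla f(\x_t)}/(4L\Cd)$.
\end{theorem}

\begin{proof}
We may assume $q<1$. Then $N>6\cdot10^4$ and $\delta<2/N<1/2000$. Take
\[
\gamma=\tfrac56\beta,\qquad\tau=\tfrac23-\tfrac12\beta\ \ge\tfrac16 .
\]
Here $p=\bar\Phi(2/3)-\bar\Phi(4)>0.2524$, so $2(p-\frac14)^2>10^{-5}$. By
Lemma~\ref{lem:events}, the three events hold with probability at least $1-q$.

If $\beta\le\frac14$, then $\gamma\le\frac5{24}$ and $\tau\ge\frac{13}{24}$, so
$H\le-\frac14(\frac8{13})^2/\omega\le-1/(12\omega)$. If $\beta>\frac14$, then
$H\le25\beta^2-1$. Indeed, for $\gamma\le\tau$ we have $H\le0$, and for
$\gamma>\tau$ the bounds $\gamma/\tau\le5$ and $\tau\ge\frac16$ give
$H\le36(\gamma^2-\frac1{36})$.

In all cases $H\le-1/(12\omega)+25\beta^2$, and the last term is not needed when
$\beta\le\frac14$. Since $\beta\norm{\g}=\alpha_tL\Cd$, Lemma~\ref{lem:descent}
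gives Eq.~\eqref{eq:step}. Eq.~\eqref{eq:PL} then gives Eq.~\eqref{eq:contract}.
\end{proof}

\begin{theorem}\label{thm:run}
Let $f$ be $L$-smooth with $F:=f(\x_0)-f^*<\infty$. Run $T$ iterations with the
step size in Eq.~\eqref{eq:eta}, and put $\alpha=\max_{t<T}\alpha_t$. Outside an
event of probability at most $Tq$, every run that obeys Eq.~\eqref{eq:alpha} for
all $t<T$ satisfies
\begin{equation}\label{eq:noncvx}
\frac1T\sum_{t=0}^{T-1}\norm{\nabla f(\x_t)}^2
\le\frac{96\,\omega L\Ci F}{NT}+300\,\omega L^2\Cd^2\alpha^2 .
\end{equation}
If $f$ is $\mu$-strongly convex, it also satisfies
\begin{equation}\label{eq:cvx}
f(\x_T)-f^*\le e^{-\rho T}F+\frac{150\,\omega L^2\Cd^2\alpha^2}{\mu}.
\end{equation}
The terms in $\alpha^2$ can be omitted if
$\alpha_t\le\norm{\nabla f(\x_t)}/(4L\Cd)$ for all $t<T$.
\end{theorem}

\begin{proof}
For each $t$, the probability that Eq.~\eqref{eq:alpha} holds while the conclusion
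of Theorem~\ref{thm:main} fails is at most $q$. Discard these $T$ events. Summing
Eq.~\eqref{eq:step} gives Eq.~\eqref{eq:noncvx}. We have $\rho\le1/24$, because
$\Ci\ge N/2$ and $\mu\le L$. Iterating Eq.~\eqref{eq:contract} and using
$\sum_{j\ge0}(1-\rho)^j=1/\rho$ gives Eq.~\eqref{eq:cvx}.
\end{proof}

\begin{remark}[The original rates follow]
Whenever $q<1$, we have $2N/\delta>N^2$ and $N>6\cdot10^4$, so $M>25/4$. Hence
Eq.~\eqref{eq:contract} implies Eq.~\eqref{eq:ye}, term by term. Likewise,
Eq.~\eqref{eq:noncvx} implies the bound in Theorem~2 of \citet{ye2025a}, which has
$32M$ in place of $96$ and $16\omega M^2$ in place of $300$.
\end{remark}

\begin{corollary}\label{cor:query}
Let $\varepsilon>0$ and $0<\delta'<1$. Choose $B\ge1$ with
$B\ge\frac{\omega L}{\mu}\log\frac F\varepsilon$ in the strongly convex case, or
$B\ge2\omega LF/\varepsilon$ in the nonconvex case. Let $N$ be the least multiple
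of $4$ with $N\ge10^5\log(1200Bd/\delta')$, and set
\[
T=\big\lceil144B(1+d/N)\big\rceil,\qquad\delta=\frac{\delta'}{(N+2)T}.
\]
Then the exceptional event of Theorem~\ref{thm:run} has probability at most
$\delta'$. The first term on the right of Eq.~\eqref{eq:cvx}, respectively
Eq.~\eqref{eq:noncvx}, is at most $\varepsilon$. The number of queries is
\[
NT=\cO\Big(B\Big(d+\log\frac B{\delta'}\Big)\Big).
\]
\end{corollary}

\begin{proof}
Since $T\le300Bd$, we have $Tq\le\delta'/2+\delta'/2$. Also
$2\log\frac2\delta=2\log\frac{2T}{\delta'}+2\log(N+2)\le N/2$, so $\Ci\le3(d+N)$.
Therefore $48B\,\Ci\le NT\le145B(d+N)$. The lower bound gives the accuracy, and
the upper bound gives the query count.
\end{proof}

With equal weights, this count is within the
$\cO(Bd\log\frac{Bd}{\delta'})$ of Corollaries~3 and~4 of \citet{ye2025a}. Their
assumption $d\ge\log(TN/\delta')$ gives $\Cd=\cO(d)$. Our residual terms are then
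$\cO(d^2L^2\alpha^2/\mu)$ and $\cO(d^2L^2\alpha^2)$, each smaller than the original
by a logarithmic factor. In the nonconvex case, accuracy refers to the left side
of Eq.~\eqref{eq:noncvx}. This is also what the proof of Corollary~4 there bounds,
although its statement displays $f(\x_T)-f^*$.

\subsection{Discussion}\label{sec:discuss}

The proofs above do not depend on this subsection. Here we explain the change in
the probability bound and record some other uses of the two lemmas.

\paragraph{Why must the exponent change?}
The good event of \citet{ye2025a} requires $z_i\ge1$ for at least $N/4$ indices.
Since $\bar\Phi(1)<0.1587$, Fact~\ref{fact:hoeffding} shows that its probability
is at most $e^{-N/60}$. The error is in Lemmas~15 and~17 of that paper, which use
an upper bound on a binomial tail as a bound on the complementary event. No other
choice of event can restore the printed probability.

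\begin{proposition}\label{prop:false}
Let $f$ be $L$-smooth and $\mu$-strongly convex, and let $\nabla f(\x_t)\ne0$. Take
$N=16$, $\delta=10^{-4}$ and the step size in Eq.~\eqref{eq:eta}. For all small
enough $\alpha_t$, Eq.~\eqref{eq:ye} fails with probability more than $0.01$,
whereas the bound in Eq.~\eqref{eq:yeprob} is less than $0.005$.
\end{proposition}

\begin{proof}
With probability $697/2^{16}>0.01$, the $z_i$ are distinct and nonzero and at most
three of them are negative. Fix such a sample and let $\alpha_t\to0$. Then
$y_i\to z_i$, so the oracle eventually sorts the $z_i$. Since $z_{(4)}>0$ and
$w_{(4)}>0$,
\[
\eta_t\to\min_{k\in\cK}\frac{-\norm{\g}z_{(k)}}{2L\Ci w_{(k)}}<0,
\qquad\text{while}\qquad
\dotprod{\g,\db_t}\le\norm{\g}\big(z_{(4)}-z_{(13)}\big)<0 .
\]
By convexity, $f(\x_{t+1})-f(\x_t)\ge\eta_t\dotprod{\g,\db_t}$, which has a positive
limit. But Eq.~\eqref{eq:ye} allows an increase of only $\cO(\alpha_t^2)$. Fatou's
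lemma gives the first claim. The second is $10^{-3}+2e^{-6.4}<0.005$.
\end{proof}

\paragraph{A larger exponent for smaller radii.}
The constant $10^{-5}$ comes from treating all $\beta\le1$ at once. Suppose that
$\beta\le\frac14$, as in Lemmas~4 and~5 of \citet{ye2025a}, and that
$\delta\le1/2000$. Then Eq.~\eqref{eq:ye} fails with probability at most
$\frac12(N+2)\delta+2e^{-N/36}$.

To see this, note that by Lemma~\ref{lem:descent} and Eq.~\eqref{eq:PL},
Eq.~\eqref{eq:ye} follows from
\begin{equation}\label{eq:criterion}
H\le-\frac1{4\omega M}+4\omega M\beta^2 .
\end{equation}
This is automatic if $\gamma\le\tau$ and $\beta\ge1/(4M)$. Take $\gamma=\frac56\beta$
and $\tau=\frac13-\frac12\beta\ge\gamma$. Then $p>0.369$ in Lemma~\ref{lem:events},
so $2(p-\frac14)^2>\frac1{36}$. If $\beta<1/(4M)$, then $M>4.3$ gives
$\gamma\le0.05$ and $\tau\ge0.3$. Hence $H\le-0.06/\omega\le-1/(4\omega M)$.

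\paragraph{The bound on the original event.}
Lemma~\ref{lem:descent} also gives Eq.~\eqref{eq:ye} on the unlikely event used by
\citet{ye2025a}, for all $N$, $\delta$ and $\beta\le\frac12$. On that event our three
events hold with $\gamma=\beta$ and $\tau=1-\beta$. Thus $H\le0$, and
$H\le-2/(9\omega)$ when $\beta\le\frac14$. Since $M>2$, Eq.~\eqref{eq:criterion}
follows. We make no claim about that particular event for $\beta>\frac12$. The
original derivation does not cover this range either, because its Lemma~9 uses
$|z_{(k)}|-\beta\ge|z_{(k)}|/2$ while knowing only that $|z_{(k)}|\ge1$.

\paragraph{Can the step size be fixed in advance?}
It can, and the algorithm then needs only ranks and the problem constants. For
preset numbers $r_t>0$, take
\[
\alpha_t=\frac{r_t}{4L\Cd},\qquad\eta_t=\frac{Nr_t}{24\,\omega L\Ci}.
\]
Since $\sum_kw_{(k)}^2\le8\omega/N$, the event $\cE_2$ gives
$\norm{\db_t}^2\le16\omega\Ci/N$. Our bound on its probability holds for any
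radius. If $\norm{\g}\ge r_t$, then $\beta\le\frac14$, and the events in the proof of
Theorem~\ref{thm:main} give $a_k\ge\tau-\gamma\ge\frac13$. Hence
$\dotprod{\g,\db_t}\le-\frac23r_t$, and smoothness yields
\begin{equation}\label{eq:preset}
f(\x_{t+1})\le f(\x_t)-\frac{Nr_t^2}{72\,\omega L\Ci}.
\end{equation}

In the nonconvex case, use $r_t=\sqrt\varepsilon$ and the parameters of
Corollary~\ref{cor:query}. Then $T$ such decreases would exceed $F$. So with
probability at least $1-\delta'$, some iterate has
$\norm{\nabla f(\x_t)}^2<\varepsilon$.

In the strongly convex case, use a geometric schedule, as is classical for
subgradient methods \citep{goffin1977}. Let $F_t=(1-\frac23\rho)^tF$ and
$r_t=\sqrt{\mu F_t}$, where $F$ may be any upper bound on the initial gap. We show
by induction that $f(\x_t)-f^*\le F_t$. If $\norm{\g}\ge r_t$, the inductive step is
Eq.~\eqref{eq:preset}. Otherwise $f(\x_t)-f^*\le F_t/2$ by Eq.~\eqref{eq:PL}, and
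$\norm{\eta_t\db_t}\le r_t/(4L)$ on $\cE_2$. Smoothness then gives
$f(\x_{t+1})-f^*\le(\frac12+\frac14+\frac1{32})F_t\le F_{t+1}$. With $B$ multiplied
by $3/2$ in Corollary~\ref{cor:query}, we get $f(\x_T)-f^*\le\varepsilon$ with
probability at least $1-\delta'$.

\section{Conclusion}

The rates of \citet{ye2025a} follow from counting the finite differences that the
oracle sorts and completing a square. The argument needs neither a comparison of
two orderings nor a separate bound on the largest directional derivative. It
repairs the failure probability and removes a logarithmic factor from the rates.
We have not optimized the numerical constants.

\begin{thebibliography}{99}

\bibitem[Akimoto et~al.(2022)]{akimoto2022}
Akimoto, Y., Auger, A., Glasmachers, T., \& Morinaga, D. (2022).
Global linear convergence of evolution strategies on more than smooth strongly
convex functions. {\em SIAM Journal on Optimization}, 32(2), 1402--1429.

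\bibitem[Akimoto et~al.(2020)]{akimoto2020}
Akimoto, Y., Auger, A., \& Hansen, N. (2020).
Quality gain analysis of the weighted recombination evolution strategy on general
convex quadratic functions. {\em Theoretical Computer Science}, 832, 42--67.

\bibitem[Cai et~al.(2020)]{cai2020}
Cai, H., McKenzie, D., Yin, W., \& Zhang, Z. (2020).
A one-bit, comparison-based gradient estimator. arXiv:2010.02479.

\bibitem[Davidson \& Szarek(2001)]{davidson2001}
Davidson, K.~R. \& Szarek, S.~J. (2001).
Local operator theory, random matrices and Banach spaces. In {\em Handbook of the
Geometry of Banach Spaces}, vol.~1, 317--366. North-Holland.

\bibitem[Ghadimi \& Lan(2013)]{ghadimi2013}
Ghadimi, S. \& Lan, G. (2013).
Stochastic first- and zeroth-order methods for nonconvex stochastic programming.
{\em SIAM Journal on Optimization}, 23(4), 2341--2368.

\bibitem[Gissler(2026)]{gissler2026}
Gissler, A. (2026).
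Linear convergence of evolution strategies to local minima by coupling with
quadratic models. arXiv:2611.32263.

\bibitem[Goffin(1977)]{goffin1977}
Goffin, J.-L. (1977).
On convergence rates of subgradient optimization methods.
{\em Mathematical Programming}, 13, 329--347.

\bibitem[Hansen \& Ostermeier(2001)]{hansen2001}
Hansen, N. \& Ostermeier, A. (2001).
Completely derandomized self-adaptation in evolution strategies.
{\em Evolutionary Computation}, 9(2), 159--195.

\bibitem[Hoeffding(1963)]{hoeffding1963}
Hoeffding, W. (1963).
Probability inequalities for sums of bounded random variables.
{\em Journal of the American Statistical Association}, 58(301), 13--30.

\bibitem[Nesterov \& Spokoiny(2017)]{nesterov2017}
Nesterov, Y. \& Spokoiny, V. (2017).
Random gradient-free minimization of convex functions.
{\em Foundations of Computational Mathematics}, 17(2), 527--566.

\bibitem[Ollivier et~al.(2017)]{ollivier2017}
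Ollivier, Y., Arnold, L., Auger, A., \& Hansen, N. (2017).
Information-geometric optimization algorithms: A unifying picture via invariance
principles. {\em Journal of Machine Learning Research}, 18(18), 1--65.

\bibitem[Richt\'arik \& Mahran(2026)]{richtarik2026}
Richt\'arik, P. \& Mahran, A. (2026).
Near-optimal smooth convex optimization with a comparison oracle.
arXiv:2611.29533.

\bibitem[Scheinberg \& Xiong(2026)]{scheinberg2026}
Scheinberg, K. \& Xiong, Z. (2026).
Function-free optimization via comparison oracles. arXiv:2604.26867.

\bibitem[Tang et~al.(2024)]{tang2024}
Tang, Z., Rybin, D., \& Chang, T.-H. (2024).
Zeroth-order optimization meets human feedback: Provable learning via ranking
oracles. In {\em International Conference on Learning Representations}.

\bibitem[Wierstra et~al.(2014)]{wierstra2014}
Wierstra, D., Schaul, T., Glasmachers, T., Sun, Y., Peters, J., \& Schmidhuber, J.
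(2014). Natural evolution strategies.
{\em Journal of Machine Learning Research}, 15(1), 949--980.

\bibitem[Ye(2025a)]{ye2025a}
Ye, H. (2025a).
Explicit and non-asymptotic query complexities of rank-based zeroth-order
algorithms on smooth functions. arXiv:2512.16200.

\bibitem[Ye(2025b)]{ye2025b}
Ye, H. (2025b).
Explicit and non-asymptotic query complexities of rank-based zeroth-order
algorithm on stochastic smooth functions. arXiv:2512.19104.

\end{thebibliography}

\appendix

\section{Probability Tools}

We use two textbook concentration bounds. Neither involves ranking or optimization.

\begin{fact}[\citealp{hoeffding1963}, Theorem~1]\label{fact:hoeffding}
Let $S$ be a sum of $N$ independent Bernoulli variables, and let $s\ge0$. Then
$\Pr(S\le\EE S-Ns)$ and $\Pr(S\ge\EE S+Ns)$ are each at most $e^{-2Ns^2}$.
\end{fact}

\begin{fact}[\citealp{davidson2001}, Theorem~II.13]\label{fact:norm}
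Let $\Ub$ be a $d\times N$ matrix with independent standard Gaussian entries, and
let $s\ge0$. Then $\Pr\big(\norm{\Ub}>\sqrt d+\sqrt N+s\big)\le e^{-s^2/2}$.
\end{fact}

\end{document}
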